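\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4}

\begin{document}
\title{The shortest relaxation time in the network synchronization problem with nonuniform time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large undirected network with attractive linear couplings, noise intensity $D$, and a uniform time delay $\tau$ has a squared synchronization width of at least $3.06D\tau$ and a relaxation time of at least $\tau/2$. We prove that both limits can be beaten at once by admitting {\it slower} links. If the couplings are nonnegative, the delays lie in $[\tau,R\tau]$, and the number of nodes is unrestricted, the shortest relaxation time is $\tau/[\ln R+O(\ln\ln R)]$ as $R\to\infty$. For undirected networks in which every node has the same total coupling at each delay, the error term is $O(1)$. Complete graphs with equal couplings attain this law. A relaxation time of order $\tau/\ln R$ is compatible with a width strictly below the uniform-delay limit, but undirected networks of bounded width cannot attain the optimal prefactor.
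\end{abstract}
\maketitle

Two numbers describe how well a noisy network coordinates itself: the steady-state width of its synchronization landscape, and the time it takes to relax to that state. Communication delays restrict both. Hunt, Korniss, and Szymanski \cite{HKS} found that a uniform delay $\tau$ imposes a minimum width. Hod \cite{Hod} estimated this minimum analytically and introduced into the problem the relaxation time $T$, which he showed to diverge at the synchronization threshold.

For uniform delays and symmetric couplings both optima are known. A mode with Laplacian eigenvalue $\Lambda/\tau$ has variance $D\tau(1+\sin\Lambda)/(\Lambda\cos\Lambda)$ \cite{KM,HSK,GSSM}. Its minimum is $f^*D\tau$ with $f^*\approx3.064$, attained at $\Lambda^*\approx0.739$. The same mode has $T\geq\tau/2$, with equality at $\Lambda=1/e$ \cite{Lambert}.

It is known that delays can help. A single delay can increase the convergence rate of a given weakly coupled network \cite{MK}, although not beyond the bound just quoted. Spreading a delay about a fixed mean preserves the stability of a scalar negative feedback loop \cite{BC}. The closest result to ours is that of Fueyo {\it et al.} \cite{Fueyo}, which gives a scalar equation with two delays the decay rate $1/\tau_1+1/\tau_2$. This improves on the single-delay rate by less than a factor of two, and it needs coefficients of opposite signs. In a network that means repulsive links, which the model of \cite{HKS,Hod} excludes.

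The purpose of this Letter is to determine how fast a purely {\it attractive} network can relax when none of its links is faster than $\tau$. Such a network can only add corrections that push in the same direction and are even more outdated. Nevertheless, we shall find that its relaxation time can be arbitrarily short, and we shall determine the range of delays that this requires.

We use the general model of Ref. \cite{HKS},
\begin{equation}\label{model}
\partial_t h_i(t)=-\sum_{j=1}^N C_{ij}[h_i(t-\tau_{ij})-h_j(t-\tau_{ij})]+\eta_i(t),
\end{equation}
with $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$ and
\[
C_{ij}\geq0,\qquad \tau\leq\tau_{ij}\leq R\tau .
\]
The squared width is $\langle w^2\rangle=\langle N^{-1}\sum_i(h_i-\bar h)^2\rangle$, where $\bar h$ is the mean of the $h_i$. The network is {\it undirected} if $C_{ij}$ and $\tau_{ij}$ are symmetric. We call it {\it homogeneous} if it is undirected and, for each $t$, the sum $\sum_{j:\tau_{ij}\leq t}C_{ij}$ does not depend on $i$.

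Let $A(t)$ be the Laplacian of the links with $\tau_{ij}\leq t$, and put
\[
\Gamma(s)=\int e^{-st}dA(t),\qquad P(s)=s^{-1}\det[s+\Gamma(s)].
\]
The factor $s^{-1}$ removes the uniform mode. We consider synchronizable networks, for which all zeros $s_\alpha$ of $P$ have negative real part. As in \cite{Hod}, the relaxation time is defined by $1/T=2\min_\alpha|\Re s_\alpha|$.

Our results are the following. Here $R\geq3$, and $K$ denotes constants, not always the same, that are independent of $R$, $N$, and the network.

{\bf (I)} Every network (\ref{model}), directed or not, satisfies
\begin{equation}\label{I}
\tau/T\leq\ln R+2\ln\ln R+K .
\end{equation}
Every homogeneous network satisfies
\begin{equation}\label{Ib}
\tau/T\leq\ln R+K .
\end{equation}

{\bf (II)} For every $R$ there is a homogeneous complete graph with equal couplings for which
\begin{equation}\label{II}
\tau/T\geq\ln R-K .
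\end{equation}

{\bf (III)} There is a constant $f_1<f^*$ such that, for all sufficiently large $R$, some homogeneous complete graph with equal couplings has both
\begin{equation}\label{III}
\langle w^2(\infty)\rangle\leq\frac{N-1}{N}f_1D\tau
\quad\text{and}\quad T\leq\frac{K\tau}{\ln R}.
\end{equation}

{\bf (IV)} For every $W>0$ there are $c_W>0$ and $R_W$ such that undirected networks with $\langle w^2(\infty)\rangle\leq WD\tau$ and $R\geq R_W$ satisfy $T\geq(1+c_W)\tau/\ln R$.

From now on $\tau=1$ and $n=N-1$. A hat denotes the Laplace transform, $*$ denotes convolution, and $\delta_v$ is the unit mass at $v$.

{\it We begin with the bounds} (I) {\it and} (IV). Suppose that $P$ has no zeros in $\Re s>-\gamma$. We must bound $\gamma$ from above, and may assume $\gamma\geq2$. The network need not split into independent modes, so we work with the function $q(t)$ defined by
\begin{equation}\label{qdef}
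\hat q(s)=-\frac{P'(s)}{nP(s)} .
\end{equation}
For large $\Re s$ we expand $\ln(P/s^n)=\text{tr}\ln(1+\hat A)$. Since $A(t)=0$ for $t<1$, the $j$th term affects only $t\geq j$. Hence, for $0\leq t<3$,
\begin{gather}\label{qshort}
q(t)=-1+t[\Omega(t)-U(t)],\\
\Omega=\frac{\text{tr}A}{n},\qquad U=\frac{\text{tr}(A*A)}{2n}.\nonumber
\end{gather}
Here $\Omega=0$ for $t<1$ and $U=0$ for $t\leq2$. Because the couplings are attractive, $\Omega$ is nondecreasing.

The basic estimate is that local averages of $q$ are small, uniformly in $N$ and in the couplings. If $y\in C^2(\mathbb R)$ vanishes outside $[0,1]$ and $t_0\geq1$, then
\begin{equation}\label{key}
\Big|\int_0^1 q(t_0-x/\gamma)y(x)dx\Big|\leq K\|y\|_{C^2}R\gamma e^{-\gamma t_0}.
\end{equation}
The proof combines a reflection argument of Hermite--Biehler type \cite{Levin} with the Fej\'er kernel, used as in the theory of power sums \cite{Mont}.

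Fix $\sigma\in(-\gamma,0)$. The function $P$ is $s^n$ plus lower powers of $s$, whose coefficients are real combinations of $e^{-sv}$ with $1\leq v\leq nR$. In $\Re s\geq\sigma$ it follows that $|P|/(1+|s|)^n$ is bounded away from zero and that $\hat q=O(1/(1+|s|))$. By the Paley--Wiener theorem, $e^{-\sigma t}q\in L^2$. Moreover,
\[
e^{-nR(s-\sigma)}P(2\sigma-s)/P(s)
\]
is bounded and analytic in that half-plane, and has modulus one on its boundary. By the Phragm\'en--Lindel\"of principle its modulus is at most one inside. The inward derivative of its log-modulus on the boundary is therefore nonpositive, which says that
\[
M(\omega)\equiv R-2\Re\,\hat q(\sigma+i\omega)\geq0 .
\]

Now $M$ is the Fourier transform of $R\delta_0-e^{-\sigma|t|}q(|t|)$. Pair this distribution with $(1-\gamma|t|)_+e^{-i\omega_0t}$, and use $q=-1$ on $[0,1)$. With $\text{sinc}\,x=\sin x/x$, this gives
\[
\frac{1}{2\pi\gamma}\int M(\omega)\,\text{sinc}^2\frac{\omega-\omega_0}{2\gamma}\,d\omega\leq R+\frac e\gamma\leq3R .
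\]
Since $M\geq0$, its integral over any interval of length $\gamma$ is at most $KR\gamma$. Next pair the same distribution with $e^{\sigma t}y(\gamma(t_0-t))$. This function is supported in $t>0$, and its Fourier transform is bounded by $K\|y\|_{C^2}e^{\sigma t_0}\gamma^{-1}/(1+\omega^2/\gamma^2)$. Summing over intervals of length $\gamma$ gives
\[
\Big|\int q(t)y(\gamma(t_0-t))dt\Big|\leq K\|y\|_{C^2}Re^{\sigma t_0}.
\]
Letting $\sigma\to-\gamma$ proves (\ref{key}).

Fix a smooth $\varphi\geq0$ with unit integral and support in $(0,1)$. Apply (\ref{key}) with $t_0=2$ and $y(x)=\varphi'(x)/(2-x/\gamma)$. On $(1,2)$ the ratio $q(t)/t=\Omega(t)-1/t$ increases with slope at least $1/4$. Integration by parts shows that the integral in (\ref{key}) is at least $1/(4\gamma)$. Thus $e^{2\gamma}/\gamma^2\leq KR$, which proves (\ref{I}).

For undirected networks we can look beyond $t=2$. Put $u=\text{tr}[A(3/2)^2]/2n$. The matrices $A(t)$ are positive semidefinite and increase with $t$, so
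\begin{equation}\label{U}
0\leq U(t)\leq u(t-2)\qquad(2\leq t\leq5/2).
\end{equation}
Given $u_0\geq4$, let $\theta=1/(50u_0)$. We claim that, for all $\gamma$ above a threshold depending only on $u_0$,
\begin{equation}\label{gain}
u\leq u_0\quad\Longrightarrow\quad R\geq e^{(2+\theta)\gamma}.
\end{equation}

To see this, consider $H(s)=s+\Gamma(s)$ on the vectors with zero sum. For real $s\geq-1$ it is symmetric with determinant $P(s)\neq0$. It is positive definite for large $s$, and hence for all $s\geq-1$. All delays are at least one, so $H'(-1)\leq1-\Gamma(-1)=-H(-1)$ as quadratic forms. Consequently
\begin{equation}\label{positive}
\int_0^\infty qe^tdt=-\frac1n\text{tr}[H(-1)^{-1}H'(-1)]\geq1 .
\end{equation}

Suppose that $u\leq u_0$ but $R<e^{(2+\theta)\gamma}$. For large $\gamma$, Eq. (\ref{key}) with $y=\varphi$ and $t_0=2+4\theta$ yields a point $t'\in[2+3\theta,2+4\theta]$ with $q(t')\leq0.04$. By (\ref{qshort}) and (\ref{U}), $\Omega(t')\leq0.52+4\theta u_0=0.6$. Hence $q(t)\leq0.6t-1$ on $[1,2+3\theta]$. Let $0\leq\rho\leq1$ be a smooth cutoff, equal to one up to $2+2\theta$ and to zero after $2+3\theta$. Since $3\theta\leq0.015$,
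\[
\int\rho qe^tdt\leq1-0.4e^2+0.03<0 .
\]
Split $(1-\rho)e^t$ by a smooth partition of unity on the intervals $[t_j-1/\gamma,t_j]$, where $t_j=2+2\theta+j/(2\gamma)$ and $j\geq1$. By (\ref{key}), with constants depending on $\theta$,
\[
\int(1-\rho)qe^tdt=O\Big(R\sum_je^{-(\gamma-1)t_j}\Big)=O(e^{-\theta\gamma}).
\]
For large $\gamma$ this contradicts (\ref{positive}), and (\ref{gain}) follows.

Consider now a homogeneous network, and put $d=\Omega(3/2)$. Every diagonal entry of the Laplacian $A(3/2)$ is at most $d$. Its eigenvalues are therefore at most $2d$, and $u\leq d^2$. If $d\leq2$, then (\ref{gain}) gives (\ref{Ib}). If $d>2$, take $t_0=2+1/(2d)$. By (\ref{qshort}) and (\ref{U}), $q\geq3d/4-1\geq d/4$ on $[3/2,t_0]$. Equation (\ref{key}) with $y=\varphi$ then gives
\[
e^{2\gamma}\leq KR\,(\gamma/d)e^{-\gamma/(2d)}\leq KR ,
\]
which completes the proof of (I).

For (IV), let $G(t)$ be the fundamental matrix on the vectors with zero sum. With the Frobenius norm, $\langle w^2(\infty)\rangle=(2D/N)\int\|G\|^2dt$. For $7/4\leq t\leq2$ one has $1-G(t)=\int_1^tA\geq A(3/2)/4$, and so $2nu\leq32(n+\|G(t)\|^2)$. Averaging over this interval gives $u\leq16+64W$. Statement (IV), with $c_W=\theta/2$, now follows from (\ref{gain}).

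{\it We turn to the constructions} (II) {\it and} (III). It suffices to design a single mode,
\begin{equation}\label{mode}
\partial_t h(t)=-\int h(t-v)\mu(dv)+\eta(t),
\end{equation}
where $\mu\geq0$ is a measure on $[1,R]$ of total mass $a$. If this mode is stable, its variance is $Df[\mu]$, with
\[
f[\mu]=\frac1\pi\int_{-\infty}^\infty\frac{d\omega}{|i\omega+\hat\mu(i\omega)|^2}.
\]

Indeed, suppose that $s+\hat\mu(s)$ has no zeros in $\Re s\geq-\gamma$, where $\gamma>0$. Let $r$ be a prime, and take as nodes the $N=r^2$ points of the plane $\mathbb Z_r^2$. Its lines have $r+1$ directions, labeled $c=0,\dots,r$. Give every link the coupling $a/r^2$. Give a link in direction $c$ the delay $v_c$, the $(c+1)/(r+2)$ quantile of $\mu/a$. This network is homogeneous.

A nonconstant Fourier mode on $\mathbb Z_r^2$ is constant along exactly one direction $c_0$, and sums to zero along every line in the other directions. It therefore obeys (\ref{mode}) exactly, with the kernel $(a/r)\sum_{c\neq c_0}\delta_{v_c}$. As $r\to\infty$, the transforms of these kernels converge to $\hat\mu$ on compact sets, uniformly in $c_0$. In $\Re s\geq-\gamma$ they are bounded by $ae^{\gamma R}$, so possible roots there are confined to a fixed compact set. For large $r$ the network thus has $T\leq1/(2\gamma)$. By dominated convergence, $N\langle w^2(\infty)\rangle/n\to Df[\mu]$.

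To find $\mu$ we reverse (\ref{qdef}): we prescribe a compactly supported $q$ and solve for the kernel. Let $\mu_0$ be a finite sum of point masses in $[1,\infty)$, and put $F_0=s+\hat\mu_0$. Choose $q$ of bounded variation and compact support, with $q=-1$ on $[0,1)$, so that the distribution
\begin{equation}\label{S}
S\equiv q'+q*\mu_0-t\mu_0\qquad(t>0)
\end{equation}
is a bounded function that vanishes for $t<L$, where $L\geq1$. Then $\hat S=F_0'+\hat qF_0$. Let $m$ be the locally bounded solution of the Volterra equation
\begin{equation}\label{m}
t\,m(t)=S(t)+(q*m)(t),\qquad m=0\ \text{ for }t<L,
\end{equation}
and put $\mu=\mu_0+m\,dt$ and $F=s+\hat\mu$. Equations of this form are familiar from the theory of multiplicative functions \cite{GS}.

Write $\|X\|_\sigma=\int e^{-\sigma t}|X|$. Choose $\sigma_1\geq2$ with $\|q\|_{\sigma_1}\leq1/2$ and $\|\mu_0\|_{\sigma_1}+2\|S\|_{\sigma_1}\leq1$. For a target rate $\gamma\geq1$ define
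\[
J_q=\int_{-\gamma-1}^{\sigma_1}\|q\|_\sigma d\sigma,\qquad
J_S=1+\int_{-\gamma-1}^{\sigma_1}\|S\|_\sigma d\sigma .
\]
The inequality $t|m|\leq|S|+|q|*|m|$ also holds for $m$ restricted to any interval $[0,t_1]$. It gives $\|m\|_{\sigma_1}\leq2\|S\|_{\sigma_1}$ and $-\partial_\sigma\|m\|_\sigma\leq\|S\|_\sigma+\|q\|_\sigma\|m\|_\sigma$. Applying Gronwall's inequality and letting $t_1\to\infty$, we obtain $\|m\|_{-\gamma-1}\leq J_Se^{J_q}$.

Since $\gamma$ is arbitrary, $F$ is entire, and (\ref{m}) becomes $F'=-\hat qF$. Thus $F$ has {\it no zeros at all}. More precisely, $|F|\geq1$ for $\Re s\geq\sigma_1$, and horizontal integration of $F'/F$ gives $|F|\geq e^{-J_q}$ for $\Re s\geq-\gamma$. In that half-plane, discarding the part of $m$ beyond $R$ changes $F$ by at most $e^{-R}J_Se^{J_q}$. The truncated kernel therefore has no roots in $\Re s\geq-\gamma$, provided that $[1,R]$ contains the support of $\mu_0$ and
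\begin{equation}\label{cut}
R>2J_q+\ln J_S .
\end{equation}

The real difficulty is to make $m$ nonnegative, since $q$ necessarily has a negative part. We overcome it by giving $q$ a positive bump, which multiplies $F$ by a zero-free factor. The idea is analogous to Poincar\'e's observation that a polynomial which is positive on $[0,\infty)$ has a multiple with nonnegative coefficients \cite{Poincare}.

Our criterion is the following. Let $q=B+E$ with $B$ and $E$ bounded. Suppose that $B\geq0$ vanishes for $t<1$, that $E$ vanishes outside $[0,2L]$, and that $S\geq0$. {\it If}
\begin{equation}\label{crit}
|E|*X\leq\frac{2L}{5}X+\frac{1}{400}B*X
\end{equation}
{\it for both $X=B$ and $X=S$, then $m\geq0$.}

To prove this, we may assume that $E=0$ on $[0,\epsilon)$ for some $0<\epsilon<1$. Indeed, with $S$ held fixed, this change preserves (\ref{crit}), and the solutions of (\ref{m}) converge locally uniformly as $\epsilon\to0$. Put $Q=S+B*m$. We show, by induction in steps of length $\epsilon$, that
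\begin{equation}\label{induct}
0\leq Q(t)/5\leq t\,m(t)\leq9Q(t)/5 .
\end{equation}
This is trivial for $t<L$. Let $t\geq L$, and suppose that it holds up to time $t-\epsilon$. Then $Q(t)\geq0$. Convolving (\ref{crit}) for $B$ with $m$ and adding (\ref{crit}) for $S$, we obtain (\ref{crit}) for $X=Q$ at time $t$. The induction hypothesis also gives
\[
(B*Q)(t)\leq5t(B*m)(t)\leq5tQ(t).
\]
Only values $m(v)$ with $t_-\leq v\leq t-\epsilon$ enter $(E*m)(t)$, where $t_-=\max(L,t-2L)\geq t/3$. Therefore
\[
|E*m|\leq\frac{9}{5t_-}|E|*Q\leq\frac95\Big(\frac25+\frac{15}{400}\Big)Q\leq\frac45Q
\]
at time $t$. Since $tm=Q+E*m$, this proves (\ref{induct}).

We can now establish (II). Given $\gamma\geq1$, put
\[
\Delta=\frac1{4\gamma},\qquad\lambda=4000\gamma,\qquad\mu_0=\lambda\delta_1,\qquad L=2 .
\]
Take $E=-\mathbf 1_{[0,1)}$. Let $B(t)=\lambda t-1$ on $[1,2]$, let $B$ fall linearly to zero on $[2,2+\Delta]$, and let it vanish elsewhere. Equation (\ref{S}) gives
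\[
S(t)=\lambda B(t-1)-\frac{2\lambda-1}{\Delta}\mathbf 1_{[2,2+\Delta)}(t).
\]
Since $\lambda\Delta=1000$, it follows that
\begin{equation}\label{SB}
0.99\lambda B(t-1)\leq S(t)\leq\lambda B(t-1).
\end{equation}

Consider the difference $|E|*B-\frac34B$, which vanishes outside $[1,3+\Delta]$. On $[1,2]$ it is convex and negative at both ends, hence negative. At $t=2+x$ with $0\leq x\leq\Delta$ it is at most $2\lambda x+3\lambda x/(2\Delta)\leq2\lambda x/\Delta$. For $\Delta\leq x\leq1+\Delta$ it is at most $\int B\leq2\lambda$. On the other hand,
\[
(B*B)(2+x)\geq(\lambda-1)^2\min(x,\Delta)
\]
for $0\leq x\leq1+\Delta$. Hence
\[
|E|*B\leq\tfrac34B+0.0021\,B*B .
\]
By (\ref{SB}), the corresponding inequality for $S$ holds with both constants divided by $0.99$. This verifies (\ref{crit}), so $\mu\geq0$.

Here we may take $\sigma_1=2\ln\lambda$. Then $\ln J_S=O(\gamma)$ and
\[
J_q\leq\sigma_1+e^{\gamma+1}+\frac{2\lambda}{\gamma+1}e^{(\gamma+1)(2+\Delta)}\leq Ke^{2\gamma}.
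\]
Thus (\ref{cut}) holds whenever $R\geq Ke^{2\gamma}$, which proves (\ref{II}) for large $R$. For bounded $R$ a uniform-delay network suffices, after enlarging $K$.

For (III) we first lower the width. Let $F_*(s)=s+\Lambda^*e^{-s}$. The derivative of $f[\Lambda^*\delta_1+\epsilon\delta_v]$ at $\epsilon=0$ is $-4\psi(v)$, where
\[
\psi(v)=\frac1{2\pi}\int\frac{e^{i\omega v}d\omega}{F_*(i\omega)F_*(-i\omega)^2}.
\]
The real function $\psi$ decays exponentially as $|v|\to\infty$. The transform $\int_1^\infty e^{-sv}\psi\,dv$ differs from $1/[F_*(s)F_*(-s)^2]$ by a function analytic in $\Re s\leq0$. Its singularities there are thus exactly the zeros of $F_*$. Such zeros exist, and none is real because $\Lambda^*>1/e$.

Landau's theorem states that the Laplace transform of a function of one sign is singular at the real point of its abscissa of convergence, if that abscissa is finite \cite{Widder}. Hence $\psi(v)>0$ for some $v>1$. Fix such a $v$ and a small $\epsilon>0$. Then $\mu_0=\Lambda^*\delta_1+\epsilon\delta_v$ is stable and has $f[\mu_0]<f^*$.

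Next we remove all the characteristic roots of $\mu_0$ by an arbitrarily weak positive addition. Choose $0<\beta\leq1/30$ such that $F_0$ has no zeros in $\Re s\geq-2\beta$. Define $q_0$ by $\hat q_0=-F_0'/F_0$. Then $q_0=-1$ on $[0,1)$, $q_0=O(e^{-2\beta t})$, and $q_0$ gives zero in (\ref{S}). For large $L$ put
\[
E=q_0\min\{1,(2L-t)_+\},\qquad B=e^{-\beta t}b,
\]
where $b$ vanishes outside $[L,4L+3]$ and
\[
b(t)=\begin{cases}(t-L)/2,&L\leq t\leq L+2,\\ 1,&L+2\leq t\leq4L,\\ (4L+3-t)^2/9,&4L\leq t\leq4L+3.\end{cases}
\]

The function $\tilde S=e^{\beta t}S$ equals $b'-\beta b+b*(e^{\beta t}\mu_0)$, up to an error $O(e^{-\beta L})$ supported in $[2L-1,2L+v]$. The main term is at least $b'-b/30+0.7b(t-1)$. This exceeds $0.3$ on $[L,4L]$, and it is nonnegative afterwards. To check the latter, put $x=4L+3-t$. For $2\leq x\leq3$ the expression is at least $-\frac23-\frac1{30}+0.7=0$. For $0\leq x\leq2$ it equals $[0.7(x+1)^2-2x-x^2/30]/9>0$. Thus, for large $L$, the function $\tilde S$ is nonnegative, bounded uniformly in $L$, supported in $[L,5L]$, and at least $1/4$ on $[L,4L]$.

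Condition (\ref{crit}) is unchanged if all functions in it are multiplied by $e^{\beta t}$. The integral of $\tilde E=e^{\beta t}|E|$ is bounded uniformly in $L$. Let $\tilde X$ be $b$ or $\tilde S$. For $t\leq4L$ we have $\tilde E*\tilde X\leq K\tilde X$, by the monotonicity of $b$ or the lower bound on $\tilde S$. On $[4L,7L]$ we have $\tilde E*\tilde X\leq K$ and $b*\tilde X\geq L/4$. Beyond $7L$, $\tilde E*\tilde X=0$. These constants do not depend on $L$, so (\ref{crit}) holds for large $L$, and $m\geq0$.

Integration of (\ref{m}) now gives
\[
\int m\leq\frac{\int S}{L-\int|q|}\to0\qquad(L\to\infty).
\]
Since $|F_0(i\omega)|/(1+|\omega|)$ is bounded away from zero, we can fix $L$ and $f_1<f^*$ so that $f[\mu_0+m\mathbf 1_{[1,R]}dt]<f_1$ for every $R$. The functions $q$ and $S$ are now fixed and supported in $[0,5L]$. Hence (\ref{cut}) holds whenever $R\geq Ke^{5L\gamma}$. Realizing the truncated kernel on $\mathbb Z_r^2$ proves (III).

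The sign of the couplings matters for the prefactor in (\ref{I}). The choice $\mu_0=\delta_1$, $q=-\mathbf 1_{[0,1)}$, $L=1$ gives a signed kernel, the derivative of Buchstab's function \cite{Ten}, with $J_q=O(e^\gamma/\gamma)$. It can be realized on $\mathbb Z_r^2$ by dividing the directions between its positive and negative parts in proportion to their masses. Conversely, (\ref{key}) does not use the signs, and at $t_0=1$ it gives $e^\gamma/\gamma\leq KR$. Allowing repulsive links therefore asymptotically halves the shortest relaxation time.

In summary, attractive networks with delays in $[\tau,R\tau]$ have a shortest relaxation time asymptotic to $\tau/\ln R$. Slow links can make $T$ arbitrarily small while the width stays below the uniform-delay optimum. A trade-off survives only in the prefactor: undirected networks that approach the optimal one must have diverging widths.

These results concern the asymptotic decay rate as defined in \cite{Hod}, and the preceding transient may be long. Our constants are not optimized, and the networks we construct are very large. We have not determined whether inhomogeneous networks can exploit the $\ln\ln R$ term in (\ref{I}), nor the best value of $f_1$ in (\ref{III}).

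\end{document}
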